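# Two-Sided Frobenius-Norm Perturbation Bounds for the QR and QX Decompositions under Perturbations of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard rigorous perturbation bounds for the factor $R$ of the QR decomposition, and for the factor $X$ of its centrosymmetric version QX, are one-sided and require a small perturbation. For a real matrix of full column rank, let $\omega(\delta)$ be the largest Frobenius-norm change of $R$ under perturbations of Frobenius norm at most $\delta$. We give an explicit function $\Phi$, built from blocks of $R$, such that $\frac15\Phi(\delta)\le\omega(\delta)\le\frac72\Phi(2\delta)$ for every $\delta>0$ and in every dimension. The same holds for $X$, with $5$ in place of $\frac72$, for centrosymmetric perturbations and an even number of columns. The proof rests on a Hardy-type inequality, which determines the condition number of $R$ within a factor $3$. Two further results follow. For $n$ columns, the optimally scaled estimate of Chang, Paige and Stewart exceeds this condition number by a worst-case factor $(2\sqrt2-o(1))n$. For square Gaussian matrices, the condition number divided by $\sqrt n$ has a limit law with tail asymptotic to $x^{-2}$.

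*Keywords:* QR decomposition; QX decomposition; Centrosymmetric matrix; Rigorous perturbation bounds; Condition number; Hardy inequality; Gaussian matrix.

## 1. Introduction

Write $\mathbb R_n^{m\times n}$ for the real $m\times n$ matrices of rank $n$. Each such matrix has a unique decomposition $A=QR$, where $Q^TQ=I_n$ and $R$ is upper triangular with positive diagonal. Let $J_n$ be the reversal matrix. If $A$ is centrosymmetric, that is, $J_mAJ_n=A$, then it also has Burnik's decomposition $A=QX$ with centrosymmetric factors [1].

Steele, Yalim and Welfert [15] reduced the latter to two QR decompositions. For $n=2l$ put
$$U_n=\frac1{\sqrt2}\begin{bmatrix}I_l&I_l\\J_l&-J_l\end{bmatrix}.$$
Define $U_m$ likewise, adding the middle coordinate vector to the first group of columns if $m$ is odd. Then
$$U_m^TAU_n=\operatorname{diag}(A_+,A_-),\qquad X=U_n\operatorname{diag}(R_+,R_-)U_n^T,\tag{1.1}$$
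where $R_\pm$ are the triangular factors of $A_\pm$. We use (1.1) to fix the signs in $X$.

The subject of rigorous norm-wise perturbation theory is the function
$$\omega(\delta)=\sup\{\|\Delta R\|_F:\ \|\Delta A\|_F\le\delta,\ A+\Delta A\in\mathbb R^{m\times n}_n\},\tag{1.2}$$
where $R+\Delta R$ is the triangular factor of $A+\Delta A$. Its slope $\kappa=\lim_{\delta\to0}\omega(\delta)/\delta$ is the condition number of $R$. Early upper bounds are due to Stewart [16] and Sun [17]. Chang, Paige and Stewart [2] expressed $\kappa$ as the norm of a matrix with $n(n+1)/2$ rows, and proved
$$\kappa\le\kappa^{w}:=\inf_D\sqrt{1+\varsigma_D^2}\;\kappa_2(D^{-1}R),\qquad \varsigma_D=\max_{i<j}d_j/d_i.\tag{1.3}$$
Here $D=\operatorname{diag}(d_i)$ has positive diagonal and $\kappa_2$ is the spectral condition number.

Chang and Stehlé [3] obtained a rigorous bound with coefficient proportional to $\kappa^w$, and Li and Wei [10] obtained one based on $\kappa$. Following the first-order analysis in [11], Farooq, Khan, Rani and Rahim [6] gave bounds of both kinds for the QX decomposition, calling them *weak* and *strong*. Multiplicative perturbations and structured condition numbers for QX are considered in [18].

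The weak and strong bounds estimate the change only from above. They also assume that $\Delta A$ is too small to destroy full rank, so they do not apply to numerically rank-deficient matrices. Here we describe $\omega$ from both sides and at all scales. Partition
$$R=\begin{bmatrix}R_k&B_k\\0&C_k\end{bmatrix},\qquad R_k\in\mathbb R^{k\times k}.$$
Our results, all in the Frobenius norm, are as follows.

- For $A\in\mathbb R_n^{m\times n}$ and every $\delta>0$, the norms of $R_k^{-1}$, $R_k^{-1}B_k$ and $C_k$ determine $\omega(\delta)$, up to absolute constants and a factor $2$ in $\delta$ (Theorem 2.1). The same is true for $X$ when $n$ is even and $\Delta A$ is centrosymmetric (Corollary 2.5).
- Within a factor $3$, $\kappa$ is the largest of the numbers $(1+\|R_k^{-1}B_k\|_2^2)^{1/2}$ and $\|R_k^{-1}\|_2\|C_k\|_2$ (Theorem 2.2).
- Always $\kappa^w\le2\sqrt2\,n\kappa$, and the constant $2\sqrt2$ is asymptotically sharp (Theorem 3.1).
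- For square standard Gaussian matrices, $\kappa/\sqrt n$ converges in distribution (Theorem 4.1).

Quantities of this kind are familiar from rank-revealing factorizations [7] and from Higham's analysis of Schur complements [9]. To our knowledge, it was not known that they determine the sensitivity of the whole factor with constants independent of the dimension.

Section 2 proves the perturbation bounds, Section 3 compares $\kappa^w$ with $\kappa$, and Section 4 treats random matrices. We first fix notation and prove one lemma.

Let $A=QR$, where $R$ has nonnegative diagonal and, for the moment, $A$ may be rank deficient. Let $q_i$ be the columns of $Q$ and $r_i$ the rows of $R$. Write $A_k,Q_k$ for the first $k$ columns of $A,Q$, and put
$$\sigma_k=\sigma_{\min}(A_k),\qquad \infty=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}=0.$$
Suppose $\sigma_k>0$. Then $q_i$ and $r_i$, $i\le k$, are unique and depend smoothly on $A$. Let $s_1,\dots,s_k\in\mathbb R^n$ be the columns of $R_k^{-1}$ padded with zeros, and let $P_k=Q_kQ_k^T$. Define
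$$N_k=I-\sum_{i\le k}s_ir_i=I-\begin{bmatrix}A_k^\dagger\\0\end{bmatrix}A=\begin{bmatrix}0&-R_k^{-1}B_k\\0&I\end{bmatrix}.\tag{1.4}$$
Then
$$AN_k=(I-P_k)A=\sum_{i>k}q_ir_i.\tag{1.5}$$

To include column-wise perturbations, we fix an arbitrary matrix $W$ with $n$ rows and replace $\Delta R$ by $\Delta R\,W$ in the definitions of $\omega$ and $\kappa$. The case above is $W=I$. Put
$$\beta_k=\|N_kW\|_2,\qquad \mu_k=\frac{\|AN_kW\|_2}{\sigma_k},\qquad \tau_k=\|AN_kW\|_F,\qquad \nu_k=\max_{0\le j\le k}\max\{\beta_j,\mu_j\}.$$
Thus $\beta_0=\|W\|_2$, $\mu_0=0$ and $\beta_n=\mu_n=\tau_n=0$. For $W=I$ and $0<k<n$,
$$\beta_k=\sqrt{1+\|R_k^{-1}B_k\|_2^2},\qquad\mu_k=\|R_k^{-1}\|_2\|C_k\|_2,\qquad\tau_k=\|C_k\|_F.$$
A tilde marks the corresponding quantity for $\tilde A=A+\Delta A$.

The following lemma is a matrix version of the weighted Hardy inequality. Its proof adapts Muckenhoupt's [13], with spectral norms in place of partial sums.

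**Lemma 1.1.** *Let $s_1,\dots,s_k$ be nonzero column vectors and $y_1,\dots,y_n$ row vectors, where $k\le n$. Put*
$$b_i=\|[s_1,\dots,s_i]\|_2,\qquad a_j=\|[y_j^T,\dots,y_n^T]\|_2,\qquad a_{n+1}=0,\qquad \mu=\max_{i\le k}b_ia_{i+1}.$$
*Then all row vectors $f_1,\dots,f_n$ satisfy*
$$\sum_{i\le k}\Big\|\sum_{j>i}(f_js_i)y_j\Big\|_2^2\le4\mu^2\sum_j\|f_j\|_2^2 .$$

*Proof.* Let $G_i=\sum_{h\le i}s_hs_h^T$, so that $\|G_i\|_2=b_i^2$. Summation by parts gives
$$\sum_{i\le p}\frac{s_is_i^T}{b_i}=\frac{G_p}{b_p}+\sum_{i<p}\Big(\frac1{b_i}-\frac1{b_{i+1}}\Big)G_i.$$
The $i$th term of the last sum has norm at most $b_{i+1}-b_i$. This, and the same argument for the $y_j$ in reverse order, yields
$$\Big\|\sum_{i\le p}\frac{s_is_i^T}{b_i}\Big\|_2\le2b_p,\qquad\Big\|\sum_{j>i}\frac{y_j^Ty_j}{a_j}\Big\|_2\le2a_{i+1}.\tag{1.6}$$
Terms with $a_j=0$ have $y_j=0$ and are omitted. By the second inequality,
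$$\Big\|\sum_{j>i}(f_js_i)y_j\Big\|_2^2\le2a_{i+1}\sum_{j>i}a_j(f_js_i)^2\le2\mu\sum_{j>i}a_j\frac{(f_js_i)^2}{b_i}.$$
Sum over $i$, exchange the sums, and apply the first inequality with $p=p(j)=\min\{j-1,k\}$. The result is at most $4\mu\sum_{j\ge2}a_jb_{p(j)}\|f_j\|_2^2$. Finally, $a_jb_{p(j)}\le a_{p(j)+1}b_{p(j)}\le\mu$. ∎

## 2. Rigorous Perturbation Bounds

For $\delta>0$, let $k(\delta)$ be the index $k\in\{0,\dots,n\}$ with $\sigma_k\ge\delta>\sigma_{k+1}$. Define
$$\Phi(\delta)=\delta\,\nu_{k(\delta)}+\tau_{k(\delta)}.$$

**Theorem 2.1.** *For every $A\in\mathbb R_n^{m\times n}$, every weight $W$ and every $\delta>0$,*
$$\tfrac15\,\Phi(\delta)\le\omega(\delta)\le\tfrac72\,\Phi(2\delta).\tag{2.1}$$
*If $\delta<\sigma_{k(\delta)}$, then also $\omega(\delta)\le4\Phi(\delta)/(1-\delta/\sigma_{k(\delta)})$.*

The first term of $\Phi$ is a linear response. The second term is the full size of the rows after the first $k(\delta)$: once one column can be made dependent on its predecessors, all these rows can be lost at the same time. The next three subsections prove the theorem.

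### 2.1. The Derivative of the Leading Rows

**Theorem 2.2.** *If $\sigma_k>0$, the derivative of the map $A\mapsto Q_k^TAW$ has Frobenius operator norm at most $3\nu_k$. If $A\in\mathbb R_n^{m\times n}$, $\beta=\max_j\beta_j$ and $\mu=\max_j\mu_j$, then*
$$\max\{\beta,\mu\}\le\kappa\le\beta+2\mu.\tag{2.2}$$

*Proof.* Differentiate in the direction $\Delta A$, and let $f_j=q_j^T\Delta A$ be the rows of $F=Q^T\Delta A$. For $i\le k$ we have $q_i=As_i$, and $\dot s_i$ is supported on the first $i$ coordinates. Hence $q_j^T\dot q_i=f_js_i$ for $j>i$. Orthonormality gives $q_i^T\dot q_i=0$ and $q_j^T\dot q_i=-f_is_j$ for $j<i$. Since $r_i=q_i^TA$ and $A=\sum_jq_jr_j$,
$$\dot r_iW=f_iN_{i-1}W+\sum_{j>i}(f_js_i)\,r_jW.\tag{2.3}$$
This is the classical derivative formula [2], written row by row.

The first term acts on each row of $F$ separately and has operator norm $\max_{j<k}\beta_j$. For the second, apply Lemma 1.1 with $y_j=r_jW$. Here $b_i=1/\sigma_i$ and $b_ia_{i+1}=\mu_i$ by (1.5), so its norm is at most $2\max_{j\le k}\mu_j$. This proves both upper bounds.

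For the lower bound take $\Delta A=QF$. If only row $i$ of $F$ is nonzero, then $\dot r_iW=f_iN_{i-1}W$. Thus $\kappa\ge\beta_{i-1}$. Next let $F=zv^T$, where $z,v$ are unit vectors and $z_1=\dots=z_j=0$. Then $\dot r_iW=(v^Ts_i)\,z^TRW$ for $i\le j$. Maximizing the norm of these $j$ rows over $z$ and $v$ gives $\kappa\ge\mu_j$. ∎

### 2.2. Upper Bounds for Finite Perturbations

Suppose $\eta_j=\|\Delta A\|_2/\sigma_j<1$. Then
$$\tilde\sigma_j\ge(1-\eta_j)\sigma_j,\qquad\|\tilde P_j(I-P_j)\|_2=\|(I-\tilde P_j)P_j\|_2\le\eta_j.\tag{2.4}$$
The equality holds for orthogonal projectors of equal rank. The last inequality follows from $(I-\tilde P_j)P_j=(I-\tilde P_j)(A_j-\tilde A_j)A_j^\dagger$.

**Theorem 2.3.** *Let $A,\ A+\Delta A\in\mathbb R_n^{m\times n}$, and let $k\in\{0,\dots,n\}$ be any index with $\eta=\|\Delta A\|_2/\sigma_k<1$. Then*
$$\|\Delta R\,W\|_F\le\Big(1+\frac3{1-\eta}\Big)\nu_k\|\Delta A\|_F+2\tau_k.\tag{2.5}$$

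*Proof.* Let $j\le k$. By (1.4), $\tilde N_jN_j=\tilde N_j$. Therefore
$$\tilde N_jW=N_jW-\begin{bmatrix}\tilde A_j^\dagger\\0\end{bmatrix}(A+\Delta A)N_jW,\qquad \tilde A\tilde N_jW=(I-\tilde P_j)(A+\Delta A)N_jW.\tag{2.6}$$
Also $\tilde A_j^\dagger AN_j=\tilde A_j^\dagger\tilde P_j(I-P_j)AN_j$. Taking norms and using (2.4), we obtain
$$\tilde\beta_j\le\frac{\beta_j+\eta_j\mu_j}{1-\eta_j},\qquad\tilde\mu_j\le\frac{\mu_j+\eta_j\beta_j}{1-\eta_j},\qquad\tilde\tau_j\le\tau_j+\beta_j\|\Delta A\|_F.$$
These inequalities need only the first $j$ columns of $\tilde A$ to be independent. They therefore apply along the whole segment $A+t\Delta A$, $0\le t\le1$, and give
$$\nu_k(A+t\Delta A)\le\nu_k\,\frac{1+t\eta}{1-t\eta}.$$
The fraction is convex in $t$, so its integral over $[0,1]$ is at most the mean of its end values, which is $1/(1-\eta)$.

By Theorem 2.2, the first $k$ rows of $\Delta R\,W$ have norm at most $3\nu_k\|\Delta A\|_F/(1-\eta)$. By (1.5), the other rows have norm at most $\tau_k+\tilde\tau_k\le2\tau_k+\nu_k\|\Delta A\|_F$. ∎

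### 2.3. Lower Bounds for Finite Perturbations

**Theorem 2.4.** *Let $A\in\mathbb R_n^{m\times n}$ and $0\le k\le n$.*

*(i) If $0<\delta\le\sigma_k/2$, then $\omega(\delta)\ge\delta\nu_k/2$.*

*(ii) If $\delta>\sigma_{k+1}$, then $\omega(\delta)\ge\tau_k$.*

*Proof.* (i) Fix $j\le k$ and put $\eta=\delta/\sigma_j\le\frac12$. We use only the first $j$ rows of $\tilde R$ and the matrix $(I-\tilde P_j)\tilde A$. Both are continuous on the ball $\|\Delta A\|_F\le\delta$, in which the matrices of full rank are dense. Hence our test matrices need not have full rank.

Suppose $\mu_j>0$. Let $p,v$ be unit left and right singular vectors of $A_j$ for $\sigma_j$, with $v$ padded to length $n$. Let $z$ be a leading unit left singular vector of $AN_jW$. Then $z^TA_j=0$ and $\|z^TAW\|_2=\sigma_j\mu_j$. Put
$$p_\theta=p\cos\theta+z\sin\theta,\qquad\Delta A=\sigma_j(p_\theta-p)v^T,\qquad 2|\sin(\theta/2)|=\eta.$$
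Then $\|\Delta A\|_F=\delta$. Moreover $\tilde A_j=GA_j$, where $G$ is the plane rotation taking $p$ to $p_\theta$, so $\tilde Q_j=GQ_j$. For the unit vector $c=Q_j^Tp$ we get
$$c^T\tilde Q_j^T\tilde AW=\cos\theta\;p^TAW+\sigma_j(1-\cos\theta)\,v^TW+\sin\theta\;z^TAW.$$
Comparing $\theta$ with $-\theta$ gives
$$\omega(\delta)\ge|\sin\theta|\,\sigma_j\mu_j\ge\tfrac{\sqrt{15}}4\,\delta\mu_j.\tag{2.7}$$

Now suppose $\beta_j>0$. Choose a unit vector $x$ for which $w=N_jWx$ has norm $\beta_j$. Write $Aw=\rho z$ with $\rho>0$ and $\|z\|_2=1$. Then $P_jz=0$ and $\eta\rho\le\delta\mu_j$. Take $\Delta A=\delta zw^T/\beta_j$.

The last $n-j$ entries of $RWx$ have norm $\rho$. By (2.6) and (2.4), those of $\tilde RWx$ have norm
$$\|(I-\tilde P_j)\tilde Aw\|_2=(\rho+\delta\beta_j)\|(I-\tilde P_j)z\|_2\ge(\rho+\delta\beta_j)\sqrt{1-\eta^2}.$$
Since $1-\sqrt{1-\eta^2}\le\eta^2$, it follows that
$$\omega(\delta)\ge\delta\big(\tfrac{\sqrt3}2\beta_j-\tfrac12\mu_j\big).\tag{2.8}$$
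Use (2.7) if $\mu_j\ge\frac23\beta_j$, and (2.8) otherwise. In both cases $\omega(\delta)\ge\frac12\delta\max\{\beta_j,\mu_j\}$.

(ii) We may assume $k<n$. Choose a unit vector $v$, supported on the first $k+1$ coordinates, with $v_{k+1}\ne0$ and $\|Av\|_2<\delta$. The matrix $\hat A=A(I-vv^T)$ satisfies $\|\hat A-A\|_F<\delta$, and its kernel is spanned by $v$. So its column $k+1$ is a combination of the first $k$ columns, and its other $n-1$ columns are independent.

Let $p_1,\dots,p_{n-1}$ be the Gram–Schmidt vectors of those $n-1$ columns, and let $p_n$ be a unit vector orthogonal to them. Given signs $\varepsilon_{k+1},\dots,\varepsilon_n$, form $\tilde A(t)$ by adding
$$\sum_{i>k}\varepsilon_it^{i-k}p_i$$
to column $k+1$ of $\hat A$. For small $t>0$, this matrix has full rank and lies within $\delta$ of $A$. For $i>k$, its first $i$ columns span the same space as
$$p_1,\ \dots,\ p_{i-1},\ \sum_{h\ge i}\varepsilon_ht^{h-i}p_h.$$
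As $t\to0$, this space tends to the span of $p_1,\dots,p_i$. Hence $\tilde q_i\to\gamma_ip_i$ for some signs $\gamma_i$, with $\gamma_i=1$ for $i\le k$.

To find these signs, consider $\det([p_1,\dots,p_i]^T\tilde A_i)$ for $i>k$. Remove from column $k+1$ its part in the span of the first $k$ columns, and move it to the last position. The resulting matrix is triangular, so the determinant has sign $(-1)^{i-k-1}\varepsilon_i$. Since $\tilde A_i=\tilde Q_i\tilde R_i$ and $\det\tilde R_i>0$,
$$\gamma_{k+1}\cdots\gamma_i=(-1)^{i-k-1}\varepsilon_i.$$
Thus every sign pattern $\gamma_{k+1},\dots,\gamma_n$ occurs.

Row $i$ of $\tilde RW$ tends to $\gamma_ip_i^T\hat AW$. For each $i>k$, choose $\gamma_i$ so that this limit has nonpositive inner product with $r_iW$. Its distance from $r_iW$ is then at least $\|r_iW\|_2$. Summing the squares gives $\omega(\delta)\ge\tau_k$. ∎

*Proof of Theorem 2.1.* Let $k=k(\delta)$. Theorem 2.4 gives $\omega(\delta)\ge\tau_k$ and $\omega(\delta)\ge\omega(\delta/2)\ge\delta\nu_k/4$. Hence $\Phi(\delta)\le5\omega(\delta)$. Inequality (2.5) with this $k$ gives the last assertion of the theorem. With $k=k(2\delta)$ we have $\eta\le\frac12$, and (2.5) gives
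$$\omega(\delta)\le7\delta\nu_k+2\tau_k\le\tfrac72\Phi(2\delta).\tag{2.9}$$
∎

### 2.4. The QX Decomposition and Other Consequences

**Corollary 2.5.** *Let $A\in\mathbb R_n^{m\times n}$ be centrosymmetric, with $n$ even. Define $\omega_X$ as in (1.2), with $\Delta X$ in place of $\Delta R$ and with $\Delta A$ centrosymmetric, and let $\kappa_X$ be its slope at $0$. Let $\Phi_X$ and $\nu_X$ be the larger of the values of $\Phi$, respectively $\nu_{n/2}$, for $A_+$ and $A_-$, with $W=I$. Then, for every $\delta>0$,*
$$\tfrac15\Phi_X(\delta)\le\omega_X(\delta)\le5\,\Phi_X(2\delta),\qquad\nu_X\le\kappa_X\le3\nu_X.$$

*Proof.* By (1.1), centrosymmetric perturbations correspond isometrically to arbitrary pairs $(\Delta A_+,\Delta A_-)$, and $\|\Delta X\|_F^2=\|\Delta R_+\|_F^2+\|\Delta R_-\|_F^2$. Hence $\max\omega_\pm\le\omega_X\le\sqrt2\max\omega_\pm$ and $\kappa_X=\max\kappa_\pm$. Apply (2.1) and (2.2). ∎

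At the price of a factor $\sqrt n$, the strong bound needs no smallness assumption.

**Corollary 2.6.** *For all $A,\ A+\Delta A\in\mathbb R_n^{m\times n}$,*
$$\|\Delta R\,W\|_F\le(19+4\sqrt n)\,\kappa\,\|\Delta A\|_F.$$
*The order $\sqrt n$ cannot be lowered.*

*Proof.* Put $\delta=\|\Delta A\|_F>0$ and $k=k(2\delta)$. If $k=n$, then (2.9) and (2.2) suffice. Otherwise $\sigma_{k+1}<2\delta$. From $1/\sigma_{k+1}\le1/\sigma_k+\|s_{k+1}\|_2$ and $s_{k+1}r_{k+1}=N_k-N_{k+1}$ we get
$$\|r_{k+1}W\|_2/\sigma_{k+1}\le\mu_k+\beta_k+\beta_{k+1}\le3\kappa.$$
Also $\tau_{k+1}\le\sqrt n\,\sigma_{k+1}\mu_{k+1}$. Thus $\tau_k\le2(3+\sqrt n)\kappa\delta$, and (2.9) gives the bound. For $A=W=I_n$ we have $\kappa\le3$, while $\omega(\delta)\ge\sqrt n$ for every $\delta>1$ by Theorem 2.4(ii). ∎

**Remark 2.7.** For $A=\operatorname{diag}(1,\frac12,\dots,2^{1-n})$ and $W=I$, we have $\nu_k=1$ and $\tau_k\le\frac2{\sqrt3}\sigma_{k+1}$. So (2.9) gives $\omega(\delta)\le12\delta$ for all $\delta$. A bound that needs $\delta<\sigma_{\min}(A)$ applies here only when $\delta<2^{1-n}$.

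**Remark 2.8.** Let $D$ be a positive diagonal matrix. Theorem 2.1, applied to $AD^{-1}$ with $W=D$, describes the largest $\|\Delta R\|_F$ over the column-wise ball $\|\Delta A\,D^{-1}\|_F\le\delta$. Now let $D$ hold the 1-norms of the columns of $A$, and let $K$ be the matrix of ones. The component-wise class $|\Delta A|\le\epsilon K|A|$ used in [6] lies between the balls of radii $\epsilon$ and $\sqrt{mn}\,\epsilon$. For that class we therefore obtain two-sided bounds for every $\epsilon$, with this additional factor in the radius.

## 3. Condition Numbers

From now on $W=I$. The experiments in [6] compare weak and strong bounds on test matrices. Formula (2.2) allows us to find the worst case of the corresponding comparison for $R$.

**Theorem 3.1.** *For $m\ge n\ge2$,*
$$2\sqrt2\,n-O\big(\sqrt{n\log n}\big)\le\sup_{A\in\mathbb R_n^{m\times n}}\frac{\kappa^w}{\kappa}\le2\sqrt2\,n.$$

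*Proof.* For an interval $I$ of indices, let $a_I$ be the spectral norm of the rows $I$ of $R$, and $b_I$ that of the columns $I$ of $R^{-1}$. We construct a partition into intervals satisfying
$$a_Ib_I\le2\kappa|I|.\tag{3.1}$$
Start with singletons, for which $a_{\{i\}}b_{\{i\}}=\|N_{i-1}-N_i\|_2\le2\kappa$ by (2.2).

Suppose an interval $I$ is followed by an interval $L$ with $a_I/b_I<a_L/b_L$. Then merge them, as in the pool-adjacent-violators algorithm. We have $a_Ib_L<b_Ia_L\le\mu_{\max I}\le\kappa$, and so
$$(a_{I\cup L}b_{I\cup L})^2\le(a_I^2+a_L^2)(b_I^2+b_L^2)\le\kappa^2(4|I|^2+4|L|^2+2)\le(2\kappa|I\cup L|)^2.$$
Thus (3.1) is preserved.

When no merger remains, put $d_i=(a_I/b_I)^{1/2}$ for $i\in I$. The $d_i$ are nonincreasing, so $\varsigma_D\le1$. Both $\|D^{-1}R\|_2^2$ and $\|R^{-1}D\|_2^2$ are at most $\sum_Ia_Ib_I\le2n\kappa$. This proves the upper bound.

For the lower bound, let $n$ be large, $q=\lceil\sqrt{n\log n}\rceil$ and $p=n-q$. We use one block of order $p$ to produce the factor $2n$, and one of order $q$ to produce the factor $\sqrt2$.

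Let $u,v\in\mathbb R^p$ be unit vectors in the directions of
$$(1,\dots,1)\qquad\text{and}\qquad\big(1,-2,2,\dots,2(-1)^{p-2},(-1)^{p-1}\big).$$
They are orthogonal. For some $c>0$,
$$\Big|\sum_{i>k}u_iv_i\Big|=c\quad(0<k<p),\qquad\sum_i(-1)^{i-1}u_iv_i=2(p-1)c.$$
Put $M=I+(t-1)uu^T+(t^{-1}-1)vv^T$. Write $M=TV$, where $T$ is upper triangular with positive diagonal and $V$ is orthogonal. For each fixed diagonal matrix $\Xi$, as $t\to\infty$,
$$\|T^{-1}\Xi T\|_2=\|M^{-1}\Xi M\|_2=t^2|v^T\Xi u|+O(t).$$
Since $N_k(T)=T^{-1}\operatorname{diag}(0_k,I)\,T$, the number $\beta=\max_k\beta_k(T)$ equals $ct^2+O(t)$. For $\Sigma=\operatorname{diag}((-1)^{i-1})$ we get
$$\|T^{-1}\Sigma T\|_2/\beta\to2(p-1).$$
Fix $t$ so large that this ratio is at least $2p-3$ and $\beta\ge n$.

Now take
$$R=\operatorname{diag}(\Gamma T,\ I_{q-1},\ \beta/n),\qquad\Gamma=\operatorname{diag}(g^p,\dots,g^2,g),$$
and append zero rows to obtain $A$. Row scaling does not change the matrices $N_k$, so $\max_k\beta_k(R)=\beta$. For large $g$ we have $\mu_k=O(1/g)$ when $k\le p$, and $\mu_k=\beta/n$ when $p<k<n$. Hence $\kappa\le(1+2/n)\beta$ by (2.2).

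For every positive diagonal $D$,
$$\kappa_2(D^{-1}R)\ge\|T^{-1}\Sigma T\|_2\ge(2p-3)\beta,\qquad\kappa_2(D^{-1}R)\ge\frac\beta n\,\frac{d_{p+1}}{d_n}\ge\frac\beta n\,\varsigma_D^{-(q-1)}.$$
The first estimate holds because diagonal matrices commute. The second compares two diagonal entries of $D^{-1}R$.

If $\varsigma_D^{q-1}\le1/(3n^2)$, the second estimate is at least $3n\beta$. Otherwise $\varsigma_D\ge1-O(\log n/q)$, and the first gives
$$\sqrt{1+\varsigma_D^2}\;\kappa_2(D^{-1}R)\ge\big(\sqrt2-O(\log n/q)\big)(2p-3)\beta.$$
Dividing by $\kappa$ completes the proof. ∎

**Remark 3.2.** The first block compares a signed sum of rank-one projections with their partial sums. This comparison is classical in the study of conditional bases; see McCarthy and Schwartz [12].

**Remark 3.3.** The weak QX bound of [6] uses one centrosymmetric diagonal scaling, and it can lose an unbounded factor. Take $n=2$, $R_+=1$ and $R_-=\epsilon<1$ in (1.1). Then $\kappa_X=1$. Every admissible $D$ is scalar, so $\kappa_2(D^{-1}X)=1/\epsilon$. If (1.3) is instead applied to $R_+$ and $R_-$ separately, Theorem 3.1 limits the loss to $\sqrt2\,n$ for even $n\ge4$.

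## 4. Random Test Matrices

Perturbation bounds are commonly tested on random matrices. For an $n\times n$ Gaussian matrix, Edelman [5] showed that $\kappa_2(A)/n$ has a limit law with tail of order $1/x$. The triangular factor is much better conditioned.

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$, have independent standard normal entries.*

*(i) With an absolute constant $C$,*
$$\sqrt{\frac{m+1}{m-n+2}}\le\mathbb E\,\kappa\le C\sqrt{\frac m{m-n+1}}.$$

*(ii) If $m=n\to\infty$, then $\kappa/\sqrt n$ converges in distribution to a random variable $\Lambda$, and $\mathbb P(\Lambda>x)\sim x^{-2}$ as $x\to\infty$.*

*Proof.* Let $0<k<n$, $d=m-k$ and $p=n-k\le d$. The value of $C$ may change from line to line. We use four standard facts.

(a) The blocks $R_k,B_k,C_k$ are independent. The block $B_k$ is standard Gaussian, and $C_k$ is distributed as the triangular factor of a $d\times p$ standard Gaussian matrix [14, Section 3.2].

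(b) $\mathbb P\{\sigma_k^{-1}>xe\sqrt m/(d+1)\}\le x^{-(d+1)}$; see [4] and [8, Proposition A.3]. For $k=1$ this follows directly from the chi-square density.

(c) If $S$ is fixed and $G$ is standard Gaussian with $p$ columns, then $\mathbb E\|SG\|_2\le\|S\|_F+\sqrt p\,\|S\|_2$ [8, Proposition 10.1]. By Gaussian concentration, the $L^r$ norm of $\|SG\|_2$ exceeds its mean by at most $C\sqrt r\,\|S\|_2$.

(d) Let $H=I+B_k^T(R_kR_k^T)^{-1}B_k$ and $k\ge p$. Then $H-I$ has the law of $(B_k^TB_k)^{1/2}V^{-1}(B_k^TB_k)^{1/2}$, where $V$ is an independent $p\times p$ standard Wishart matrix with $d+p$ degrees of freedom. This is [14, Theorem 3.2.11], after using the rotation invariance of $B_k$ to replace $R_kR_k^T$ by $R_k^TR_k$.

*Proof of (i).* Put $r=\frac34(d+1)$. By (b), $\sigma_k^{-1}$ has $L^r$ norm at most $C\sqrt m/d$. By interlacing, the $h$th largest singular value of $R_k^{-1}$ is at most $\sigma_{k-h+1}^{-1}$. Hence
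$$\|R_k^{-1}\|_F\le\sigma_k^{-1}+\Big(\sum_{0<i<k}\sigma_i^{-2}\Big)^{1/2}.\tag{4.1}$$
Since $r+\frac34>2$, Minkowski's inequality bounds the $L^{r+3/4}$ norm of the last term by $C\sqrt{m/d}$. Facts (a) and (c) now show that $\max\{\beta_k,\mu_k\}$ has $L^r$ norm at most $C\sqrt{m/d}$. Markov's inequality and a union bound give
$$\mathbb P\big\{\nu_k>Cx\sqrt{m/d}\big\}\le\sum_{d'\ge d}x^{-3(d'+1)/4}\le3x^{-3(d+1)/4}\qquad(x\ge2).\tag{4.2}$$
As $\kappa\le3\nu_{n-1}$, integrating (4.2) proves the upper bound.

By (d) with $p=1$, $\beta_{n-1}^2$ has the law of $1+\chi^2_{n-1}/\chi^2_{m-n+2}$, with independent chi-square variables. Thus $\mathbb E\beta_{n-1}^{-2}=(m-n+2)/(m+1)$. Jensen's inequality and $\kappa\ge\beta_{n-1}$ give the lower bound.

*Convergence in (ii).* Let $m=n$, fix $p$, and put $k=n-p$. Let $\kappa^{[p]}$ be the norm of the derivative of the last $p$ rows of $R$. By Theorem 2.2,
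$$\kappa^{[p]}\le\kappa\le\kappa^{[p]}+3\nu_k.\tag{4.3}$$
Let $\mathcal D$ be the linear map (2.3) for the triangular matrix $C_k$. Let $\hat N$ consist of the last $p$ columns of $N_k$, and $F'$ of the last $p$ rows of $F$. For $i>k$ we have $N_{i-1}=N_kN_{i-1}$ and $s_i=N_ks_i$. So (2.3) shows that $\dot C_k=\mathcal D(F'\hat N)$. Since $\hat N^T\hat N=H$,
$$\kappa^{[p]}=\max_{\|Z\|_F=1}\|\mathcal D(ZH^{1/2})\|_F.$$

The map $\mathcal D$ is independent of $H$, and its law does not depend on $n$. By (d) and the law of large numbers, $H/n$ converges in distribution to $V^{-1}$, where $V$ has $2p$ degrees of freedom. Hence $\kappa^{[p]}/\sqrt n$ converges in distribution to
$$\Lambda_p=\max_{\|Z\|_F=1}\|\mathcal D(ZV^{-1/2})\|_F.$$
By (4.2), $\nu_{n-p}/\sqrt n\to0$ in probability as $p\to\infty$, uniformly in $n>p$. With (4.3), this shows that the laws of $\kappa/\sqrt n$ form a Cauchy sequence in the Prokhorov metric. They therefore converge. Their limit is also the limit of the laws of $\Lambda_p$.

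*The tail in (ii).* Split $F$ into its last row and the rest. On matrices with $f_n=0$, the second term of (2.3) vanishes for $i\ge n-1$. By Lemma 1.1, the derivative has norm at most $3\nu_{n-2}$ on those matrices.

A last row $(f',\varphi)$ produces the entries $r_{nn}f'R_{n-1}^{-1}$ and $\varphi-f'R_{n-1}^{-1}b$, where $b=B_{n-1}$. Therefore
$$\Big|\,\kappa-\big\|R_{n-1}^{-1}[\,r_{nn}I,\ b\,]\big\|_2\Big|\le1+3\nu_{n-2}.$$
Write $R_{n-1}^{-1}=\sigma_{n-1}^{-1}vz^T+S$, separating the leading singular triple. Then $\|S\|_F$ is at most the last term of (4.1). By (a) and (c), $\|S[\,r_{nn}I,\ b\,]\|_2$ has $L^{9/4}$ norm at most $C\sqrt n$. Using (4.2) with $d=2$, we conclude that
$$\frac\kappa{\sqrt{n-1}}=Y+Y',\qquad Y^2=\frac{r_{nn}^2+(z^Tb)^2}{(n-1)\sigma_{n-1}^2},\qquad\mathbb P(|Y'|>x)\le Cx^{-9/4}.$$

By (a), the numerator of $Y^2$ is $\chi_2^2$ and is independent of the denominator. The eigenvalues of $A_{n-1}^TA_{n-1}$ have joint density proportional to $\prod_ie^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$ on the positive orthant. Translating all the $\lambda_i$ gives the known formula $\mathbb P(\sigma_{n-1}^2>y)=e^{-(n-1)y/2}$. So the denominator is also $\chi^2_2$, and $\mathbb P(Y>x)=1/(1+x^2)$.

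For each $0<\epsilon<1$, it follows that
$$\frac1{1+(1+\epsilon)^2x^2}-C(\epsilon x)^{-9/4}\le\mathbb P\big(\kappa>x\sqrt{n-1}\big)\le\frac1{1+(1-\epsilon)^2x^2}+C(\epsilon x)^{-9/4}.$$
Let $n\to\infty$, multiply by $x^2$, and then let $x\to\infty$ and $\epsilon\to0$. ∎

**Remark 4.2.** Let $A$ be a centrosymmetric matrix of order $2l$ whose free entries are independent standard normal variables. Then $A_\pm/\sqrt2$ are independent standard Gaussian matrices. Hence $\kappa_X/\sqrt l$ converges in distribution to the maximum of two independent copies of $\Lambda$.

## 5. Conclusion

For real matrices of full column rank, the worst Frobenius-norm change of $R$ is described at every scale by one explicit function, up to absolute constants and a factor $2$ in the size of the perturbation. The description carries over to the factor $X$ under centrosymmetric perturbations when $n$ is even. Its first-order form gives the asymptotically exact worst-case loss of the scaled QR estimate and the limit law for square Gaussian matrices. The proof of Lemma 1.1 depends on the Frobenius norm, and we do not know a corresponding formula for the spectral norm.

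## References

1. K. Burnik, A structure-preserving QR factorization for centrosymmetric real matrices, *Linear Algebra Appl.* 484 (2015).
2. X.-W. Chang, C. C. Paige, G. W. Stewart, Perturbation analyses for the QR factorization, *SIAM J. Matrix Anal. Appl.* 18 (1997).
3. X.-W. Chang, D. Stehlé, Rigorous perturbation bounds of some matrix factorizations, *SIAM J. Matrix Anal. Appl.* 31 (2010).
4. Z. Chen, J. J. Dongarra, Condition numbers of Gaussian random matrices, *SIAM J. Matrix Anal. Appl.* 27 (2005).
5. A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* 9 (1988).
6. A. Farooq, R. Khan, U. Rani, M. T. Rahim, Rigorous perturbation bounds for the QX decomposition for centrosymmetric matrices, arXiv:2502.04698.
7. M. Gu, S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17 (1996).
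8. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
9. N. J. Higham, Analysis of the Cholesky decomposition of a semi-definite matrix, in *Reliable Numerical Computation*, Oxford University Press, 1990.
10. H. Li, Y. Wei, New rigorous perturbation bounds for the LU and QR factorizations, arXiv:1405.0179.
11. P. Lv, B. Zheng, Perturbation analysis for the QX factorization for centrosymmetric matrices, *Linear Multilinear Algebra* 70 (2022).
12. C. A. McCarthy, J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, *Comm. Pure Appl. Math.* 18 (1965).
13. B. Muckenhoupt, Hardy's inequality with weights, *Studia Math.* 44 (1972).
14. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
15. A. Steele, J. Yalim, B. Welfert, QX factorization of centrosymmetric matrices, *Appl. Numer. Math.* 134 (2018).
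16. G. W. Stewart, Perturbation bounds for the QR factorization of a matrix, *SIAM J. Numer. Anal.* 14 (1977).
17. J.-G. Sun, Perturbation bounds for the Cholesky and QR factorizations, *BIT* 31 (1991).
18. Multiplicative perturbation analysis and structured condition numbers for the QX decomposition of centrosymmetric matrices, arXiv:2612.46554.
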